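# A Log-Normal Threshold for the Greedy Step of Regularized Kernel Q-learning with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with Nadaraya-Watson smoothing must maximize a ratio of kernel sums over the action space at every iteration. This paper studies the cost of doing so to a fixed additive tolerance, given $n$ observations and a box of actions of arbitrary dimension. Let the initial estimate count as one observation, and consider the kernels $\exp(-\log^\beta(1+|x|^2))$. For $1<\beta<2$, a randomized algorithm solves the problem in time polynomial in both $n$ and the dimension. It builds a list of polynomially many actions that contains a near-maximizer for every choice of bounded targets. For $\beta>2$ such a list need not exist, and no polynomial algorithm exists under the randomized Exponential Time Hypothesis. Both results follow from nearly matching bounds in terms of one quantity, the steepness of the kernel. For the product Epanechnikov kernel, every nontrivial tolerance is NP-hard. Under continuity and coverage assumptions, Q-learning with the tractable kernels still approaches the optimal values uniformly, to any prescribed tolerance.

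## 1. Introduction

Q-learning (Watkins & Dayan, 1992) maximizes its current value estimate over all actions, both to form targets and to act. With continuous actions this *greedy step* is a global optimization problem. Carden (2014) studied the convergence of a version that generalizes across states and actions by Nadaraya-Watson smoothing, following the finite-action method of Ormoneit and Sen (2002). He identified the greedy step as a major obstacle, solved it for the Epanechnikov kernel with one action variable, and left higher dimensions open.

Other work mostly avoids the problem. Convergence analyses quantize the actions (Kara, Saldi, & Yüksel, 2023) or take the exact maximum as given (Wang, 2026). Some approximators are designed to be easy to maximize, by interpolating control points (Baird & Klopf, 1993; Korkmaz et al., 2025) or by being concave in the action (Amos, Xu, & Kolter, 2017). For normalized radial basis functions with an exponential kernel, Asadi et al. (2021) proved that the best center is exactly optimal in one dimension. In higher dimensions they bounded its loss by a term that vanishes as the bandwidth shrinks with the centers fixed. This does not deliver a chosen tolerance at a given bandwidth.

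The closest algorithmic results concern a single kernel sum. Lee et al. (2021) and Luo, Musco, and Widdershoven (2023) approximate the mode of a kernel density estimate in quasi-polynomial time, and the latter prove hardness for box kernels. Shenmaier (2019) constructs polynomially many candidates, one of which can replace any given point while increasing its distances to the data only slightly. These methods use the fact that moving closer to the data increases a kernel sum. A Nadaraya-Watson ratio has no such monotonicity.

This paper shows that the greedy step can be made polynomial in any number of action variables, and identifies the kernels that permit it. The relevant parameter is the steepness $p$, defined in Section 3. For a broad class of radial kernels, with one unit of weight on the initial estimate, the worst-case number of actions that must be listed is $\exp(p^{2+o(1)})$, up to polynomial factors. Under the randomized Exponential Time Hypothesis the same expression governs the running time. The boundary of polynomial time therefore lies near $p=\sqrt{\log n}$, which corresponds to a log-normal tail. The Gaussian kernel lies on the hard side. The easy side contains kernels that decay faster than every power, and these suffice for convergence in every dimension. I know of no earlier polynomial approximation scheme for this problem in unbounded dimension.

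Section 2 defines the problem, and Section 3 gives the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 examines their scope, and Section 7 lists open questions.

## 2. Description of the Decision Process and Its Greedy Step

The state space $S$ and action space $A\subset\mathbb R^d$ are boxes, that is, products of compact intervals. At iteration $n$ the controller uses action $a_n$ in state $s_n$, receives reward $r_n$, and observes the next state $u_n$. Given the past, the law of $(r_n,u_n)$ depends only on $(s_n,a_n)$. The discount factor is $\gamma\in(0,1)$, and $Q^*$ is the optimal Q-value function. Throughout, $|\cdot|$ is the Euclidean norm.

A *memory* is a list of $n$ records $(s_i,a_i)\in S\times A$, which carry targets $y_i\in[0,1]$. Given a kernel $K$, a bandwidth $h$ and a state $s$, define

$$
\widehat Q(s,a)=\frac{\sum_{i=1}^n y_iK_i(a)}{\lambda+\sum_{i=1}^nK_i(a)},\qquad K_i(a)=K\left(\frac{(s,a)-(s_i,a_i)}{h}\right),\tag{1}
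$$

where $\lambda\in\{0,1\}$ and $0/0=0$. Kernel Q-learning starts from $\widehat Q_0=0$ and forms $\widehat Q_n$ by (1), with targets

$$
y_n=r_n+\gamma\,\widehat Q_{n-1}(u_n,\hat a_n).\tag{2}
$$

Here $\hat a_n$ is the result of the greedy step at $u_n$. With $\lambda=0$ and exact maximization, this is Carden's algorithm. Taking $\lambda=1$ counts the initial estimate as one observation. Domingues et al. (2021) use a constant in the denominator in the same way.

**Definition.** An action $a$ is an *$\epsilon$-maximizer* if $\widehat Q(s,a)\ge\sup_{a'\in A}\widehat Q(s,a')-\epsilon$. A list of actions is *$\epsilon$-sufficient* at $s$ if it contains an $\epsilon$-maximizer for every target vector $y\in[0,1]^n$.

Every action is a $1$-maximizer, so only $\epsilon<1$ is of interest. Put $R=1+\operatorname{diam}(S\times A)^2/h^2$. For rational inputs, $\log R$ is at most proportional to the input length.

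## 3. Description of Algorithm

### 3.1 Kernels and Steepness

A radial kernel will be written $K(x)=g(1+|x|^2)$ with $g:[1,\infty)\to[0,1]$.

**Definition.** The *steepness* $p_n$ is the least integer $p\ge1$ such that $\log(g(t)+\lambda/n)$ is a $p$-Lipschitz function of $\log t$.

Steepness depends on neither the bandwidth nor the dimension. The algorithm needs only that it be finite. The lower bounds concern *regular* kernels, those with $g(t)=\exp(-\varphi(\log t))$ where:

KI. $\varphi$ is increasing, convex and continuously differentiable, $\varphi(0)=0$, and $\varphi'(u)\to\infty$.

KII. There is a constant $C_K\ge1$ with $\varphi'(u+1)\le C_K\varphi'(u)$ for $u\ge1$.

KIII. $\varphi(u)$ and $\varphi'(u)$ can be computed to $b$ bits in time polynomial in $u$ and $b$.

The Gaussian kernel is regular, with $\varphi(u)=e^u-1$. So is

$$
K_\beta(x)=\exp\big(-\log^\beta(1+|x|^2)\big),\qquad\beta>1,
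$$

with $\varphi(u)=u^\beta$. When $\lambda=1$, the Lipschitz constant in the definition is $\sup_u\varphi'(u)/(1+e^{\varphi(u)}/n)$. Bound it below by taking $\varphi(u)=\log n$, and above by $\sup_u\varphi'(u)\min(1,ne^{-\varphi(u)})$. This gives

$$
p_n=\Theta\big((\log n)^{1-1/\beta}\big)\ \text{ for }K_\beta,\qquad p_n=\Theta(\log n)\ \text{ for the Gaussian}.\tag{3}
$$

### 3.2 The Algorithm

The algorithm repeats a randomized trial that returns one action and never reads the targets. A trial first guesses the kernel weights of an unknown action, and then looks for a point of $A$ with nearly those weights.

Let $p=p_n$, and let $\epsilon$ be smaller than a suitable absolute constant. Set

$$
\delta=\epsilon/p,\qquad\kappa=\epsilon^{-1}\log(1/\delta),\qquad L=32p\kappa .
$$

The $j$th coordinate of a vector $a$ is written $a(j)$. If a step cannot be completed, the trial returns any stored action.

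**Algorithm 1** (one trial)

1. *Location and scale.* Choose a record uniformly, and choose $\rho$ uniformly among the powers of two in $[1,2\sqrt R]$. Put
$$D_i(a)=\rho^{-2}\big(1+|(s,a)-(s_i,a_i)|^2/h^2\big),\qquad f(t)=g(\max(1,\rho^2t))+\lambda/n.$$
From now on, use the chosen record's action as the origin and $\rho h$ as the unit of length. Let $x_i$ be the stored actions in these coordinates, and put
$$m_i=(1+|x_i|^2)/16,\qquad v_i=4p\,x_i/m_i .$$

2. *Thin boxes.* Order the sides of $A$ by decreasing length. Call $A$ *thin* if the squared lengths of all sides after the first $4p$ sum to at most $\delta^2$. In that case, draw the first $\min(d,4p)$ coordinates uniformly from the multiples of $\delta/(4p)$ in $[-1,1]$ and set the rest to zero. Return this point if it lies in $A$, and end the trial.

3. *Weights.* Draw $\nu$ uniformly from the multiples of $\delta$ in $[0,1]$, and draw $b\sim N(0,L^{-2}I)$. Let $\pi$ be the probability vector proportional to
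$$\widehat F_i=f\big(\max\{m_i,\ D_i(0)+\nu-2\langle b,x_i\rangle\}\big).$$
Define $\Psi(a)=\sum_i\pi_i\exp(\kappa|\langle a-b,v_i\rangle|)$.

4. *Influential coordinates.* Put $\ell_j=\sum_i\pi_i(\kappa v_i(j)/L)^2$ and start from the vector $c=0$. Draw an integer uniformly from $[0,L^2]$ and repeat the following that many times: draw $j$ with probability $\ell_j$, draw $k\in\mathbb Z$ with probability $2^{-|k|}/3$, and set $c(j)=k/L$, clipped to $[-1,1]$. Define $\Gamma(a)=\sum_j\ell_j\exp(2L^2(a(j)-c(j))^2)$.

5. *Convex program.* For each $j$, find a distribution on the multiples of $\delta/d$ that lie in $[-1,1]$ and in side $j$ of $A$. Require that the vector $X$ with these independent coordinates, and its mean $\bar a$, satisfy
$$\Psi(\bar a)\le100,\qquad E\,\Gamma(X)\le3L^2,\qquad\big|E|X|^2-\nu\big|\le2\delta.\tag{4}$$

6. *Rounding.* Sample $X$. On the segment from $\bar a$ to $X$, find $a'$ with $\nu-3\delta\le|a'|^2\le\nu+2\delta$.

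7. *Perturbation.* Group the coordinates by their index modulo $4p$. Within each group, move $a'$ toward the farthest vertex of that group's box by an independent distance, uniform on $[0,\tau]$, where $\tau=\delta/(4\sqrt p)$. Return the result.

Since $|x_i|/m_i\le8$, we have $|\kappa v_i|\le L$ and $\sum_j\ell_j\le1$.

Running times count arithmetic operations, evaluations of $g$ and of elementary functions, and random draws. The inequalities below have slack, so polynomially many bits of precision suffice for regular kernels.

## 4. Statement of Theorems

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K$ be radial with finite steepness $p=p_n$, let $\lambda\in\{0,1\}$, and let $\epsilon,\vartheta\in(0,1)$. Put*

$$
B=n\log(2R)\,\exp\left(C\,\frac{p^2}{\epsilon^2}\log^2\frac{2p}{\epsilon}\right).
$$

*For every memory and state, $\lceil B\log(B/\vartheta)\rceil$ independent trials, run with a tolerance proportional to $\epsilon$, produce an $\epsilon$-sufficient list with probability at least $1-\vartheta$. The cost of a trial is at most $B$ times a polynomial in $n$ and $\dim(S\times A)$.*

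In particular, $d$ affects the length of the list only through $\log R$.

The randomized Exponential Time Hypothesis (ETH) says that no bounded-error algorithm solves 3SAT on $v$ variables in time $2^{o(v)}$.

**Theorem 2.** *Fix any $\epsilon\in(0,1)$. The following hold already with one state variable and $A=[-1,1]^d$, where $d$ is part of the input.*

*a) Let $K$ be regular and $\lambda=1$. There are memories, with $n$ arbitrarily large and $\log R=O(\log n)$, for which every $\epsilon$-sufficient list at a certain state has $\exp(\Omega(p_n^2/\log^2p_n))$ actions.*

*b) Suppose in addition that $p_n\ge(\log n)^{1/2+\sigma}$ for some $\sigma>0$ and all large $n$. Under ETH, no randomized algorithm finds an $\epsilon$-maximizer in time $\exp(p_n^{2-\sigma})$ times a polynomial in the input length.*

*c) Finding an $\epsilon$-maximizer is NP-hard for the product Epanechnikov kernel $\prod_j(1-x(j)^2)_+$, with either value of $\lambda$. With $\lambda=0$, it is also NP-hard for the Gaussian and for each $K_\beta$.*

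Substituting (3) gives the threshold. Here, as above, $\beta$ is a fixed rational number.

**Corollary 1.** *Fix $\epsilon\in(0,1)$ and let $\lambda=1$.*

- *For $K_\beta$ with $1<\beta<2$, one has $B=n^{1+o(1)}\log(2R)$, and an $\epsilon$-maximizer can be found in randomized polynomial time.*
- *For $K_\beta$ with $\beta>2$, sufficient lists of polynomial size need not exist. Under ETH there is no polynomial algorithm.*
- *For the Gaussian, time $n^{(\log n)^{1+o(1)}}$ suffices, up to a polynomial factor in the input length. Under ETH, the exponent of $\log n$ cannot be replaced by a constant below $1$.*

The last theorem confirms that the tractable kernels retain a convergence guarantee of Carden's type. Assume:

AI. Rewards lie in $[0,1-\gamma]$.

AII. $Q^*$ is continuous and satisfies the Bellman equation. This holds if mean rewards are continuous and transitions are weakly continuous.

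AIII. $S\times A$ has positive volume, and there is $c_0>0$ such that each box $Z\subset S\times A$ is almost surely visited with lower limiting frequency at least $c_0\operatorname{vol}(Z)$.

**Theorem 3.** *Let AI.–AIII. hold, let $K$ be regular, and let $\lambda=1$. In (2), let $\hat a_n$ be the best action on the list of Theorem 1, with $\vartheta=(n+1)^{-2}$. For each $\epsilon\in(0,1)$ and every sufficiently small $h$, with probability one,*

$$
\limsup_{n\to\infty}\ \sup_{S\times A}|\widehat Q_n-Q^*|\le\frac{\epsilon}{1-\gamma}.
$$

## 5. Lemmas and Proofs of Theorems

The proof of Theorem 1 fixes an arbitrary $a^*\in A$ and shows that a trial reproduces its kernel weights with probability at least $1/B$. There are four stages.

1. The nearest record supplies coordinates in which $a^*$ lies in the unit ball.
2. A Gaussian vector imitates the inner products of $a^*$ with most records, with a probability that is independent of $d$.
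3. A convex program and independent rounding turn this imitation into a feasible action of the correct norm.
4. A small perturbation keeps that action away from the few records whose inner products are wrong.

Stage 2 uses the Gaussian shift argument from the proof of the dual Sudakov inequality (see Ledoux & Talagrand, 1991, Chapter 3). Stage 3 builds on randomized rounding (Raghavan & Thompson, 1987). A quadratic exponent with a matching conditional lower bound also occurs in learning halfspaces with a margin (Diakonikolas, Kane, & Manurangsi, 2019).

### 5.1 Lemmas

Implied constants in this subsection are absolute. Write $F_i(a)=f(D_i(a))=K_i(a)+\lambda/n$. In the coordinates of Step 1,

$$
D_i(a)=D_i(0)+|a|^2-2\langle a,x_i\rangle.\tag{5}
$$

The function $\sqrt{D_i}$ is $1$-Lipschitz and is at least $|a-x_i|$. Also, $\log f$ is $p$-Lipschitz in $\log t$. Consequently,

$$
D_i(a)\ge\tfrac1{32}\ \text{ and }\ |a-\tilde a|\le2\delta\quad\Longrightarrow\quad F_i(\tilde a)=e^{O(\epsilon)}F_i(a).\tag{6}
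$$

The first lemma normalizes $a^*$.

**Lemma 1.** *With probability $\Omega(1/(n\log 2R))$, Step 1 has the following outcome. Rounding the coordinates of $a^*$ toward zero to multiples of $\delta/d$ changes each $F_i$ by a factor $e^{O(\epsilon)}$, and the rounded point, again called $a^*$, satisfies*

$$
a^*\in A,\qquad|a^*|\le1,\qquad D_i(a^*)\ge m_i\ \text{ for all }i.\tag{7}
$$

*Proof.* With the stated probability, the chosen record minimizes $D_i(a^*)$ and the minimum lies in $[1/4,1]$. Then $|a^*|\le1$ and $|x_i|\le1+\sqrt{D_i(a^*)}\le3\sqrt{D_i(a^*)}$. Hence $1+|x_i|^2\le13D_i(a^*)$.

Rounding keeps the point in $A$, because $0\in A$, and moves it by at most $\delta$. It therefore changes each $\sqrt{D_i}$ by a relative amount of at most $2\delta$. This gives (7), and (6) gives the claim about $F_i$. $\square$

From now on assume (7). Put $F_i^*=F_i(a^*)$ and $\pi_i^*=F_i^*/\sum_kF_k^*$. The next lemma shows that Step 3 can guess $\pi^*$, although $b$ is generally far from $a^*$ and need not lie in $A$.

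**Lemma 2.** *Let $\xi_i=\langle b-a^*,v_i\rangle$. With probability $e^{-O(L^2)}$,*

$$
\nu\le|a^*|^2\le\nu+\delta,\qquad\pi_i^*\le2e^{|\xi_i|}\pi_i\ \text{ for all }i,\qquad\Psi(a^*)\le60.\tag{8}
$$

*Proof.* The first condition has probability at least $\delta/2$ and is independent of $b$. Consider the symmetric set

$$
\mathcal G=\Big\{w:\ \sum_i\pi_i^*e^{2\kappa|\langle w,v_i\rangle|}\le30\Big\}.
$$

Each $2\kappa\langle b,v_i\rangle$ is a centered Gaussian of variance at most $4$, so $Ee^{2\kappa|\langle b,v_i\rangle|}\le2e^2<15$. Thus $P(b\in\mathcal G)\ge1/2$. Shifting the Gaussian density and using the symmetry of $\mathcal G$,

$$
P(b-a^*\in\mathcal G)=e^{-L^2|a^*|^2/2}\,E\big[\cosh(L^2\langle b,a^*\rangle)1_{\mathcal G}(b)\big]\ge\tfrac12e^{-L^2/2}.
$$

Suppose both events occur. The argument of $f$ in $\widehat F_i$ and the number $D_i(a^*)$ are both at least $m_i$. By (5), they differ by at most $\delta+2|\langle b-a^*,x_i\rangle|$. Therefore

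$$
|\log(\widehat F_i/F_i^*)|\le16\epsilon+|\xi_i|.
$$

Jensen's inequality gives $\sum_i\pi_i^*e^{|\xi_i|}\le30^{1/(2\kappa)}=1+O(\epsilon)$. It follows that $\sum_i|\widehat F_i-F_i^*|=O(\epsilon)\sum_iF_i^*$. For small $\epsilon$, both $\pi_i/\pi_i^*$ and its reciprocal are then at most $2e^{|\xi_i|}$. Finally,

$$
\Psi(a^*)\le2\sum_i\pi_i^*e^{(\kappa+1)|\xi_i|}\le60.\qquad\square
$$

Matching inner products is a convex requirement. By (5), however, the norm must also be matched, and that requirement is not convex. The next lemma handles both.

**Lemma 3.** *Suppose (8) holds. With probability $e^{-O(L^2)}$, Steps 4–6 produce $a'\in A$ such that, with $e_i=\langle a'-a^*,v_i\rangle$,*

$$
\big||a'|^2-|a^*|^2\big|\le4\delta,\qquad\sum_i\pi_i^*e^{\kappa|e_i|/4}\le\delta^{-2}.\tag{9}
$$

*These steps take $\operatorname{poly}(n,d)\,e^{O(L^2)}$ operations.*

*Proof.* Consider Step 4 first. At most $L^2$ coordinates have $|a^*(j)|>1/L$. Let $J$ consist of those that also satisfy $\ell_je^{2L^2a^*(j)^2}>1$. For $j\in J$, let $k_j$ be $La^*(j)$ rounded toward zero. Then

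$$
\prod_{j\in J}\ell_j\ge e^{-2L^2},\qquad\sum_{j\in J}|k_j|\le\sum_{j\in J}L^2a^*(j)^2\le L^2.
$$

So Step 4 draws exactly the pairs $(j,k_j)$, $j\in J$, with probability at least $(L^2+1)^{-1}e^{-2L^2}6^{-L^2}$. Suppose it does. A coordinate in $J$, or one with $|a^*(j)|\le1/L$, contributes at most $e^2\ell_j$ to $\Gamma(a^*)$. Every other coordinate contributes at most $1$. Hence $\Gamma(a^*)\le e^2+L^2\le2L^2$.

In Step 5, the quantities $\log\Psi(\bar a)$, $E\Gamma(X)$ and $|E|X|^2-\nu|$ are convex functions of the marginal probabilities. Their Lipschitz constants are at most $\operatorname{poly}(d)e^{O(L^2)}$. The point mass at $a^*$ satisfies the three constraints with slack at least $\delta$. Projected subgradient descent on the largest violation therefore finds a solution of (4) within the stated time. The step is always stopped after that time.

For Step 6, let $X'$ be an independent copy of $X$, let $Y=X-X'$, and let $w=\pm\kappa v_i$. The coordinates of $Y$ are independent and symmetric, so

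$$
\begin{aligned}
Ee^{\langle X-\bar a,w\rangle}\le Ee^{\langle Y,w\rangle}
&=E\prod_j\cosh(w(j)Y(j))\\
&\le E\exp\Big(\sum_j\frac{w(j)^2}{L^2}\cdot\frac{L^2Y(j)^2}{2}\Big)\\
&\le1+\sum_j\frac{w(j)^2}{L^2}\,Ee^{L^2Y(j)^2/2}.
\end{aligned}
$$

The last line uses convexity and $|w|\le L$. Moreover, $Y(j)^2/2\le(X(j)-c(j))^2+(X'(j)-c(j))^2$, which gives

$$
Ee^{L^2Y(j)^2/2}\le Ee^{2L^2(X(j)-c(j))^2}.
$$

Add the two signs of $w$ and average over $\pi$. The variable $V=\sum_i\pi_ie^{\kappa|\langle X-\bar a,v_i\rangle|}$ then satisfies

$$
EV\le2(1+E\Gamma(X))\le8L^2.
$$

Since $|X(j)|\le1$, we have $\operatorname{Var}|X|^2\le E|X|^2\le2$. Cantelli's inequality gives $P(|X|^2>E|X|^2-\delta)\ge\delta^2/3$. Combining this with Markov's inequality, with probability at least $\delta^2/6$ we have both

$$
|X|^2\ge\nu-3\delta\qquad\text{and}\qquad V\le48L^2/\delta^2.
$$

Since $|\bar a|^2\le E|X|^2\le\nu+2\delta$, the point $a'$ then exists by continuity. It satisfies the first part of (9).

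Finally, $|e_i|\le|\langle X-\bar a,v_i\rangle|+|\langle\bar a-b,v_i\rangle|+|\xi_i|$. Apply (8) and Hölder's inequality with exponents $4,4,2$, noting that $2(1+\kappa/4)\le\kappa$:

$$
\sum_i\pi_i^*e^{\kappa|e_i|/4}\le2\,V^{1/4}\,\Psi(\bar a)^{1/4}\,\Psi(a^*)^{1/2}=O\big(\sqrt{L/\delta}\big).
$$

Because $L=32\delta^{-1}\log(1/\delta)$, this is at most $\delta^{-2}$ for small $\epsilon$. $\square$

A record with negligible weight at $a^*$ could still dominate at $a'$, if $a'$ lands very close to it. Step 7 removes this possibility.

**Lemma 4.** *For every $a^*\in A$, with probability at least $e^{-O(L^2)}/(n\log2R)$ a trial returns $a\in A$ such that*

$$
\sum_i|F_i(a)-F_i(a^*)|=O(\epsilon)\sum_iF_i(a^*).\tag{10}
$$

*Proof.* By Lemma 1 we may assume (7). If $A$ is thin, Step 2 draws the leading coordinates of $a^*$, rounded toward zero, with probability at least $(\delta/(9p))^{4p}=e^{-O(L^2)}$. The output is then in $A$ and within $2\delta$ of $a^*$, so (6) gives (10).

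Suppose $A$ is not thin. By Lemmas 2 and 3 we may condition on (9). The sides are in decreasing order, so the squared side lengths in each group sum to more than $\delta^2/(4p)$. The farthest vertex of each group is thus at distance more than $\tau$ from the corresponding part of $a'$. Hence Step 7 stays in $A$, and $|a-a'|\le\delta/2$.

Call record $i$ *tame* if $|e_i|\le p/2$. For such a record, (5), (7) and (9) give

$$
\left|\frac{D_i(a')}{D_i(a^*)}-1\right|\le64\delta+\frac{|e_i|}{2p}\le\frac12 .
$$

With (6), this yields $|\log(F_i(a)/F_i^*)|\le|e_i|+O(\epsilon)$. By (9) and Jensen's inequality,

$$
\sum_i\pi_i^*e^{|e_i|}\le\delta^{-8/\kappa}=e^{8\epsilon}.
$$

The tame records therefore contribute $O(\epsilon)\sum_iF_i^*$ to (10).

By (9), the other records have total $\pi^*$-mass at most

$$
\delta^{-2}e^{-\kappa p/8}=\delta^{p/(8\epsilon)-2}.\tag{11}
$$

For any record, $|a-a^*|\le3$ and $\sqrt{D_i(a^*)}\ge1/4$. So $\sqrt{D_i(a)/D_i(a^*)}\le13$, and its reciprocal is at most $1+3/|a-x_i|$. With $Z_i=\max\{1,\tau/(2|a-x_i|)\}$, it follows that

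$$
F_i(a)/F_i^*\le(19Z_i/\tau)^{2p}\le\delta^{-4p}Z_i^{2p}.
$$

Step 7 makes $4p$ independent uniform moves in orthogonal directions, so $P(|a-x_i|\le r)\le(2r/\tau)^{4p}$. Thus $P(Z_i>z)\le z^{-4p}$ for $z\ge1$, and $EZ_i^{2p}\le2$. By (11), the records that are not tame contribute an expected relative error of at most

$$
3\,\delta^{p/(8\epsilon)-2-4p}\le\delta
$$

for small $\epsilon$. With probability at least $1/2$, their relative error is at most $2\delta$. $\square$

### 5.2 Construction of Hard Memories

Let $K$ be regular. Fix an integer $q$ and numbers $\eta\in(0,1/12)$ and $\theta\in(0,1)$, with $1/\eta$ an integer. Implied constants may now depend on these and on $K$.

A *literal* is a requirement $\pm u(j)=1$ on a sign vector $u\in\{-1,1\}^d$. Suppose we are given $M=\operatorname{poly}(d)$ conjunctions of $q$ literals, with repetitions allowed, each labelled $0$ or $1$. Assume $\eta\theta M$ is a positive integer. Let $\operatorname{val}(u)$ be the fraction of the $M$ conjunctions that have label $1$ and are satisfied by $u$. Take $\operatorname{sign}0=1$.

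**Lemma 5.** *For large $d$ there are a bandwidth and a memory in $[0,2]\times[-1,1]^d$, in which only the targets depend on the labels, such that:*

*a) If $\operatorname{val}(u)\ge\theta$ and every conjunction satisfied by $u$ has label $1$, then $\widehat Q(0,u/\sqrt d)\ge1-4\eta$.*

*b) If $\operatorname{val}(\operatorname{sign}a)\le\eta^2\theta$, then $\widehat Q(0,a)\le6\eta$.*

*c) If $\lambda=0$, then $n=\operatorname{poly}(d)$. If $\lambda=1$, then $p_n=O(\sqrt d\log d)$ and $\log R=O(\log n)$.*

*Proof.* Set

$$
\Lambda=\log\frac1{\eta^2\theta},\qquad C_1=12C_K^3,\qquad\zeta=\frac1{2qC_1\Lambda},\qquad H=\frac1\zeta\log\frac{2d}{\eta^2\theta}.
$$

Let $t_0\ge16$ be the least power of four for which $P:=\varphi'(\log(t_0/2))/6$ is at least $H\Lambda\sqrt d$. By KII., $P=O(\sqrt d\log d)$. Put $\Delta=\Lambda t_0/P$, so that $H\Delta\le t_0/\sqrt d$. By KI. and KII.,

$$
\frac\Lambda\Delta\le-(\log g)'(t)\le\frac{C_1\Lambda}\Delta\qquad\text{for }t_0/2\le t\le6t_0.\tag{12}
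$$

Take $h=t_0^{-1/2}$. For an action $a$, write $u=\sqrt d\,a$ and $T=t_0(1+|a|^2)$. Consider an affine function $\psi(u)=\psi_0-\langle w,u\rangle$ with $0\le\psi_0\le2H$ and $|w|\le H$. Associate with it the record

$$
a_\psi=\frac{\Delta\sqrt d}{2t_0}\,w,\qquad s_\psi=\Big(1+\frac{\Delta\psi_0-1}{t_0}-|a_\psi|^2\Big)^{1/2}.
$$

Then $|a_\psi|\le1/2$ and $s_\psi\in[0,2]$. The record's kernel weight at $(0,a)$ is exactly $g(T+\Delta\psi(u))$.

The memory has three kinds of records:

- For each conjunction, one record with $\psi=\sum(1\mp u(j))$, summed over its literals $\pm u(j)=1$. Its target is the label.
- $\eta\theta M$ *reference* records with $\psi=0$ and target $0$.
- For each $j$ and each sign, $M/\eta$ *barrier* records with $\psi=H(1+\zeta\mp u(j))$ and target $0$.

If $\lambda=1$, repeat this whole memory $N=\lceil1/g(2t_0)\rceil$ times. Below, weights are stated per copy, and $\omega=g(T)$.

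For a), we have $T=2t_0$. The satisfied conjunctions have total weight at least $\theta M\omega$. By (12), a violated conjunction has weight at most $\eta^2\theta\omega$, and a barrier record has weight at most $e^{-\Lambda H\zeta}\omega\le\eta^2\theta\omega/(2d)$. Thus each of the following contributes at most $\eta\theta M\omega$ to the denominator: the conjunctions with label $0$, the barriers, the references, and the share of $\lambda$. Hence $\widehat Q\ge1/(1+4\eta)$.

For b), let $U=\max_j|u(j)|$, and suppose first that $U\ge1+2\zeta$. Every conjunction has $\psi\ge-q(U-1)$. One group of barriers has $\psi\le-H(U-1)/2\le-q(U-1)$. Since $g$ is decreasing, $\widehat Q\le\eta$.

Suppose instead that $U<1+2\zeta$, so $T\in[t_0,5t_0]$. Every conjunction has $\psi\ge-2q\zeta$, and hence weight at most $e\omega$ by (12). A conjunction violated by $\operatorname{sign}a$ has $\psi\ge1-2q\zeta$, and hence weight at most $e\eta^2\theta\omega$. The numerator is therefore at most $2e\eta^2\theta M\omega$. The references alone contribute $\eta\theta M\omega$ to the denominator, so $\widehat Q\le2e\eta\le6\eta$.

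For c), one copy has $n_0=\operatorname{poly}(d)$ records. Let $\lambda=1$ and $z=\log(2t_0)$. Then $n\le2n_0e^{\varphi(z)}$ and $\sqrt d\le\varphi'(z)=O(P)$. For $x\ge1$, KI. and KII. give

$$
\varphi'(z+x)\,ne^{-\varphi(z+x)}\le2n_0\,C_K^{1+x}e^{-x\sqrt d}\,\varphi'(z)\le\varphi'(z)
$$

once $d$ is large. On $[0,z+1]$ we have $\varphi'=O(P)$. Thus $p_n=O(P)$. Finally, $R=O(dt_0)$, $n\ge d$, and $z=O(\varphi(z))=O(\log n)$. $\square$

### 5.3 Proofs of Theorems

*Proof of Theorem 1.* Let $W(a)$ be the vector with entries $K_i(a)/(\lambda+\sum_kK_k(a))$, so that $\widehat Q(s,a)=\langle y,W(a)\rangle$. The denominator equals $\sum_iF_i(a)$, and $F_i-K_i$ is constant. Hence

$$
\|W(a)-W(a^*)\|_1\le\frac{2\sum_i|F_i(a)-F_i(a^*)|}{\sum_iF_i(a^*)}.
$$

Run the trials with a sufficiently small constant multiple of $\epsilon$. By Lemma 4, for each $a^*$, a trial achieves $\|W(a)-W(a^*)\|_1\le\epsilon/3$ with probability at least $1/B$.

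Choose a maximal subset of $W(A)$ whose pairwise distances exceed $2\epsilon/3$. The balls of radius $\epsilon/3$ about its points are disjoint, and each has probability at least $1/B$. So there are at most $B$ of them. After $B\log(B/\vartheta)$ trials, the probability that some ball has been missed is at most $\vartheta$.

If no ball is missed, every point of $W(A)$ is within $\epsilon$ of the vector of a listed action. The list is then $\epsilon$-sufficient. The cost follows from Lemma 3. $\square$

*Proof of Theorem 2.* Choose $\eta$ with $1/\eta$ an integer and $\epsilon<1-12\eta$.

For a), choose $q$ with $(3/4)^q\le\eta^2$, and put $\theta=2^{-q}$. Apply Lemma 5 to all $(2d)^q$ ordered conjunctions, each repeated $1/\eta$ times. Given a sign vector $u$, assign label $1$ exactly to the conjunctions it satisfies.

By Lemma 5, an $\epsilon$-maximizer $a$ for these targets has $\operatorname{val}(\operatorname{sign}a)>\eta^2\theta$. If $\operatorname{sign}a$ agrees with $u$ on a fraction $\alpha$ of the coordinates, this value is $\theta\alpha^q$. So $\alpha>3/4$. By Hoeffding's inequality, one action can serve at most a fraction $e^{-d/8}$ of the vectors $u$. The list therefore has at least $e^{d/8}$ actions. Lemma 5c) gives $d=\Omega(p_n^2/\log^2p_n)$.

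For b), we use the following consequence of the nearly linear PCP theorem (Dinur, 2007) and the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001). Consider formulas with $d$ variables and at most $d$ clauses, each on three distinct variables. For some constant $c_2>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $c_2$ of the clauses. Under ETH, this cannot be done in time $\exp(d^{1-\sigma'})$ for any $\sigma'>0$.

Replace each clause by the seven conjunctions describing its satisfying assignments. Form all ordered $r$-fold products of these, where $(1-c_2)^r\le\eta^2$. Repeat each $1/\eta$ times and label them all $1$. Take $q=3r$ and $\theta=7^{-r}$. A satisfying assignment has value $\theta$. In the other case, every assignment has value at most $\eta^2\theta$.

Build the memory of Lemma 5 and round its coordinates to $O(\log(dt_0))$ bits. By KII., the derivative of $\log g$ is at most $\operatorname{poly}(d)$ in magnitude on the relevant range $[1,O(dt_0)]$. This precision therefore suffices to change $\widehat Q$ by at most $\eta$, uniformly. For a satisfiable formula, an $\epsilon$-maximizer of the rounded estimate has unrounded value above $6\eta$. Its sign vector then has value above $\eta^2\theta$. Checking this inequality distinguishes the two kinds of formula.

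By hypothesis and Lemma 5c), both $\log n\le p_n^{2/(1+2\sigma)}$ and $p_n^{2-\sigma}$ are at most $d^{1-\sigma'}$, for some $\sigma'>0$ and large $d$. Constructing the memory and running the supposed algorithm would take time $\exp(O(d^{1-\sigma'}))$. This contradicts ETH.

For c), first take $\lambda=0$ and the Gaussian or $K_\beta$. Then $n$ and $\log t_0$ are polynomial in $d$, so the same reduction runs in polynomial time.

For the Epanechnikov kernel, reduce directly from 3SAT. Take $h=1$ and place all records at the query state. Put one record with target $1$ at the origin. For each clause, put $d^3/\eta$ records with target $0$ at the action whose coordinate $j$ is $\mp(1-1/d)$ for each of its literals $\pm u(j)=1$, and is zero elsewhere. Repeat the memory $2/\eta$ times.

If $u$ satisfies the formula, then at $a=u/d$ every clause record has weight zero. The origin has weight $(1-d^{-2})^d\ge1/2$, so $\widehat Q\ge1-\eta$.

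If $\operatorname{sign}a$ violates a clause, then $a$ is within $1-1/d$ of that clause's record in each of its three coordinates. Each of these kernel factors is at least $1/d$, and the other factors equal those of the origin. The record thus has at least $d^{-3}$ times the weight of the origin, so $\widehat Q\le\eta$. Hence any $\epsilon$-maximizer gives a satisfying assignment whenever one exists. $\square$

*Proof of Theorem 3.* By induction, all targets lie in $[0,1]$. By the Borel-Cantelli lemma, $\hat a_n$ is almost surely an $\epsilon$-maximizer for all large $n$. Put $E_n=\sup|\widehat Q_n-Q^*|$ and $z_n=(s_n,a_n)$. For large $n$,

$$
|y_n-Q^*(z_n)-\chi_n|\le\gamma(E_{n-1}+\epsilon),\qquad\chi_n=r_n+\gamma\max_aQ^*(u_n,a)-Q^*(z_n).
$$

The $\chi_n$ are bounded martingale differences. So $n^{-1}\sum_{i\le n}K((z-z_i)/h)\chi_i\to0$ almost surely on a countable dense set of points $z$. These functions are equicontinuous, so the convergence is uniform.

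Let $m=\dim(S\times A)$. Partition $S\times A$ into finitely many boxes of diameter at most $h$ and volume $\Omega(h^m)$. By AIII., the denominator of (1) eventually exceeds $c_3nh^m$ everywhere, where $c_3>0$ does not depend on small $h$.

Let $\omega_*$ be the modulus of continuity of $Q^*$. Split the records according to whether they are within $\sqrt h$ of $z$. The noise, the constant $\lambda$, and any finite set of early records contribute nothing in the limit. Therefore $\bar E=\limsup E_n$ satisfies

$$
\bar E\le\omega_*(\sqrt h)+\frac{g(1+1/h)}{c_3h^m}+\gamma(\bar E+\epsilon).
$$

Since $\varphi'\to\infty$, the function $g$ decays faster than every power. For small $h$, the first two terms sum to at most $(1-\gamma)\epsilon$. Rearranging proves the theorem. $\square$

## 6. Examination of the Results

### 6.1 Stored Actions and Batch Learning

A common shortcut is to maximize only over stored actions. For every regular kernel, including the tractable ones, this can lose almost the whole range of values. In Lemma 5, for large $d$, each stored action has either $u=0$ or $\max_j|u(j)|\ge2$. Its value is at most $\eta$ in both cases, while the maximum can be at least $1-4\eta$.

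Because a sufficient list does not depend on the targets, it can be reused. The batch method of Ormoneit and Sen, extended to continuous actions through (1), solves

$$
y_i=r_i+\gamma\sup_a\widehat Q(u_i,a),\qquad i=1,\dots,n.
$$

Compute one list at each $u_i$. Under AI., restricting the suprema to these lists changes this contraction by at most $\gamma\epsilon$, and its fixed point by at most $\gamma\epsilon/(1-\gamma)$. For $K_\beta$ with $1<\beta<2$, $\lambda=1$ and fixed $\epsilon$, the continuous-action problem thus reduces in randomized polynomial time to a finite one.

### 6.2 Computational Considerations

Theorem 1 is a complexity result, and its constants are too large for direct implementation. It also concerns the cost of one iteration. The number of observations needed in Theorem 3 can still be exponential in the dimension, as is usual in nonparametric estimation.

The lower bounds concern worst-case memories. They do not exclude cheaper maximization once the data are dense and the estimate is accurate.

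For $K_\beta$, the unit weight on the initial estimate cannot be dropped, by Theorem 2c). For a power kernel $g(t)=t^{-p}$ with fixed $p$, it can: Theorem 1 then gives a polynomial algorithm with $\lambda=0$.

## 7. Conclusion

The difficulty of the greedy step in kernel Q-learning is governed by the tail of the kernel. Unless P = NP, Carden's one-variable Epanechnikov method has no extension that is polynomial in the number of action variables, even approximately. A tail slightly heavier than log-normal, together with one unit of weight on the initial estimate, gives a randomized polynomial approximation scheme on boxes and retains convergence under AI.–AIII.

Three questions remain. At $\beta=2$, Theorem 1 gives time $n^{O((\log\log n)^2)}$ up to polynomial factors, and I have not determined whether polynomial time is possible. The best dependence on $\epsilon$ is unknown. Finally, the rounding step uses the product structure of the box, so other convex action sets need a different argument.
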